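\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\intercal}
\newcommand{\us}{u^{\star}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\begin{document}
\title[Wealth-Lipschitz equilibria solve the extended HJB system]{Wealth-Lipschitz mean-variance equilibria solve the extended HJB system in degenerate jump-diffusion models}
\author{Claude}
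\date{Autonomous unpublished manuscript}

\begin{abstract}
We study time-consistent mean-variance hedging of an insurance liability in a Markovian jump-diffusion market. Bosserhoff and Stadje showed that a regular equilibrium solves the extended Hamilton-Jacobi-Bellman (HJB) system. We prove necessity without assuming regularity of the value function or of the expected surplus, and without ellipticity. The liability and the coefficients of the closed-loop wealth equation have to be square integrable and Lipschitz in wealth. In time and in all market variables they need only be measurable. Every such equilibrium solves the system in the sense of distributions in wealth, almost everywhere along the market, and satisfies a dynamic programming principle at every initial point. If the jumps of the returns have finite variation and the Brownian exposure can be controlled, the supremum in the system is attained pointwise at almost every wealth level. Conversely, a wealth-Lipschitz strategy solving the system is an equilibrium after averaging over wealth.
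\end{abstract}
\maketitle

\section{Introduction}

An insurer selling unit linked contracts is exposed to the capital market and to the mortality of its policyholders. Both can move abruptly, and in general neither can be hedged completely. Moreover, guarantees, bonus thresholds and profit participation make the liability a nonsmooth function of the underlying risks. If the remaining risk is measured by the variance of the terminal surplus, the hedging problem is time-inconsistent. Following \cite{strotz}, \cite{ekeland} and \cite{bm}, one then looks for an \emph{equilibrium}, a strategy from which no short deviation is profitable to first order. For the mean-variance criterion such strategies were found by \cite{basak} and, with a different notion of local optimality, by \cite{czichowsky}.

The Bellman equation is replaced here by the \emph{extended HJB system}, whose smooth solutions yield equilibria, see \cite{bkm}. To know that the system misses no equilibrium, one needs the converse. \cite{lindensjo} proved it for diffusions, assuming a continuous strategy and auxiliary functions of class $C^{1,2}$. Smoothness is also assumed by \cite{hejiang} and by \cite{llz}. The converse for mean-variance hedging with jumps is the main result, Theorem 4.4, of \cite{bs}. Its proof applies Dynkin's formula to the auxiliary functions under each constant control, so these functions are taken to lie in the domains of the generators.

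Several approaches go beyond classical solutions, all for continuous paths. \cite{wz} characterize closed-loop equilibria by backward stochastic partial differential equations. \cite{hp} and \cite{pr} obtain a dynamic programming principle after strengthening the definition of equilibrium. For degenerate diffusions with non-exponential discounting, \cite{lmw} characterize equilibria with a continuous value by viscosity inequalities, the equilibrium condition being uniform over deviations. In their problem the inconsistency produces a term without spatial derivatives. The variance produces the squared gradient of a second unknown function.

In the hedging problem, smoothness cannot be expected from parabolic theory. The wealth is driven by the same noise as the traded assets, so the joint diffusion matrix is singular under every control. Indeed, the value function can have a dense set of kinks at all times (Example \ref{ex_concave}).

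Our main contribution, Theorem \ref{thm_nec}, is necessity under the usual pointwise definition of equilibrium, with no regularity assumption on the value function or the auxiliary functions. We require second moments and Lipschitz continuity in wealth, both for the liability and for the closed-loop wealth equation. No continuity in time, prices or mortality is needed. The noise may degenerate, and the jumps may have infinite variation. The system then holds in the sense of distributions in wealth, and it yields a dynamic programming principle at every initial point. For jumps of finite variation and a controllable Brownian exposure, second derivatives in wealth exist as measures and the supremum is attained almost everywhere. Secondly, Theorem \ref{thm_suf} shows that, among wealth-Lipschitz strategies, the weak system is equivalent to the equilibrium condition averaged over wealth. Thirdly, we characterize the unconstrained wealth-independent equilibria for a Borel liability depending only on the market, when the Sharpe ratio is bounded. We do not prove existence of equilibria, and we obtain pointwise sufficiency only in this last case.

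The proof borrows from several sources. Writing an HJB equation as an equation for a random field goes back to \cite{peng}. Transporting test functions along a stochastic flow is the method of \cite{kunita} and \cite{bally}, used with jumps by \cite{msz}; see also the It\^o-Wentzell formula of \cite{krylov}. The main additional difficulty is that the equilibrium condition is a limit at each single point, with no uniformity, so it cannot simply be integrated. We derive the missing uniform integrability from the equilibrium property itself. The argument is a stochastic version of the monotonicity theorem for Dini derivatives and uses the ordering principle of \cite{bb}.

Section 2 describes the market, and Section 3 defines equilibria and weak solutions. Section 4 contains the two main theorems and their proofs. Section 5 treats wealth-independent strategies, and Section 6 gives two examples.\\

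\textbf{Notation.} A prime denotes the derivative in the wealth variable, and $\langle f,\varphi\rangle$ is the pairing of a distribution on $\R$ with a test function. We write $H^1_N$ for the Sobolev space $H^1(-N,N)$, which is an algebra and embeds into $C[-N,N]$. For a compact interval $K$, let $\mathcal T_K$ be the set of $1$-Lipschitz functions on $\R$ supported in $K$. It is compact in the supremum norm. We put $\E_\tau=\E[\,\cdot\,|\F_\tau]$. For processes, ``a.e.'' refers to $ds\otimes\PP$. A process is of class (D) if its values at stopping times are uniformly integrable. Constants $C$ may change from line to line.

\section{Model Setup}

Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion and $\Pi$ an independent Poisson random measure on $[0,T]\times E$, where $E=\R^m\setminus\{0\}$, with $\sigma$-finite intensity $dt\,\nu(de)$ and compensated version $\tilde\Pi$. The filtration $(\F_t)$ is the usual augmentation of the one they generate. The market state $Z$, with values in a Borel set $\mathcal O\subseteq\R^l$, and the excess returns $R$ of $n$ risky assets satisfy
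\begin{align}
dZ_s&=\mu_Z(s,Z_{s-})\,ds+\sigma_Z(s,Z_{s-})\,dW_s+\int_E\eta_Z(s,Z_{s-},e)\,\tilde\Pi(ds,de),\label{eq:Z}\\
dR_s&=\mu(s,Z_{s-})\,ds+\sigma(s,Z_{s-})\,dW_s+\int_E\eta(s,Z_{s-},e)\,\tilde\Pi(ds,de).\notag
\end{align}
All coefficients are Borel, and $z+\eta_Z(s,z,e)\in\mathcal O$. We usually suppress their arguments. For $a\in\R^n$ put
\[
|a|_s^2:=(a\cdot\mu)^2+|\sigma^\T a|^2+\int_E(a\cdot\eta)^2\,d\nu .
\]
Wealth is expressed in money of time $T$, so an allocation $u$ generates $dP^u_s=u_s\cdot dR_s$, with values in $\R$. At time $T$ the insurer pays $D(P_T,Z_T)$, where $D$ is Borel. The following assumption is in force throughout.

\begin{assumption}\label{ass}\
\begin{enumerate}[(i)]
\item For each initial point $(t,z)$, equation \eqref{eq:Z} has a unique strong solution. The joint law of this solution and of the increments of $(W,\Pi)$ after $t$ is Borel in $(t,z)$. For each stopping time $\tau$, the conditional law of these objects after $\tau$, given $\F_\tau$, is this law at $(\tau,Z_\tau)$.
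\item $\E_{t,z}[\int_t^T|a|_s^2\,ds+D(0,Z_T)^2]<\infty$ for all $(t,z)$ and all $a\in\R^n$.
\item $D(\cdot,z)$ is Lipschitz, uniformly in $z$.
\end{enumerate}
\end{assumption}

In the model of \cite{bs}, $Z=(S,\lambda,Y,H)$ consists of the stocks, the force of mortality, the longevity asset and the process underlying the liability. The components of $dR_s$ are the excess returns of $S$ and $Y$ multiplied by $e^{r(T-s)}$, and $D$ depends on $H$ only. Dependence of $D$ on wealth allows for profit participation.

Let $U\subseteq\R^n$ be a nonempty Borel set.

\begin{definition}\label{def_adm}
A predictable $U$-valued process $u$ on $[t,T]$ is \emph{admissible}, written $u\in\mathcal U$, if $\E_{t,z}\int_t^T|u_s|_s^2\,ds<\infty$. A Borel map $\us:[0,T]\times\R\times\mathcal O\to U$ is a \emph{wealth-Lipschitz feedback} if $\us(s,0,Z_{s-})$ is admissible for each initial point and there are $L<\infty$ and $\ell\in L^2(\nu)$ such that $v=\us(s,p,z)-\us(s,q,z)$ always satisfies
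\begin{equation}\label{eq:lip}
|v\cdot\mu(s,z)|+|\sigma(s,z)^\T v|\le L|p-q|,\qquad |v\cdot\eta(s,z,e)|\le\ell(e)|p-q|.
\end{equation}
\end{definition}

These are the usual Lipschitz conditions for the equation $dP_s=\us(s,P_{s-},Z_{s-})\cdot dR_s$. They hold trivially if $\us$ does not depend on wealth. The equation has a unique solution $P^{t,p}$, the resulting allocation is admissible, and Gronwall's lemma gives
\begin{equation}\label{eq:gronwall}
\E_{t,z}\Big[\sup_{t\le s\le T}|P^{t,p}_s-P^{t,q}_s|^2\Big]\le C|p-q|^2
\end{equation}
with $C$ independent of $(t,z)$. Picard iteration carries Assumption \ref{ass}(i) over to $(P,Z)$.

An \emph{It\^o process} in a separable Hilbert space is a process with differential $\alpha\,ds+\zeta\,dW+\int_E\beta\,d\tilde\Pi$, where
\[
\int\Big(\|\alpha\|+\|\zeta\|^2+\int_E\|\beta\|^2\wedge\|\beta\|\,d\nu\Big)ds<\infty\quad\text{a.s.}
\]
Its coefficients are \emph{square integrable} if $\E\int(\|\alpha\|^2+\|\zeta\|^2+\int_E\|\beta\|^2d\nu)\,ds<\infty$. We use two standard facts. Every Hilbert space valued martingale is an It\^o process with $\alpha=0$, and its coefficients are square integrable if the martingale is. This is the representation theorem \citep[Theorem III.4.34]{js} applied to the coordinates. Further, It\^o's formula holds for Hilbert space valued semimartingales and $C^2$ functions whose derivatives are uniformly continuous on bounded sets \citep{metivier}.

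\section{Optimization Problem}

Let $\gamma>0$ and let $\us$ be a wealth-Lipschitz feedback. The insurer evaluates the surplus $P_T-D(P_T,Z_T)$ by its mean minus $\gamma/2$ times its variance. With $P$ generated by $\us$, define
\begin{gather*}
g(t,p,z):=\E_{t,p,z}[P_T-D(P_T,Z_T)],\qquad Q(t,p,z):=\E_{t,p,z}[(P_T-D(P_T,Z_T))^2],\\
F:=g-\tfrac\gamma2Q,\qquad V:=F+\tfrac\gamma2g^2 .
\end{gather*}
Thus $V$ is the value of $\us$.

Fix one radius $\kappa\in(0,\infty]$. For $a\in U$ and $h>0$ let
\[
\theta(t,h):=\inf\big\{s\ge t:\ |(a\cdot(R_s-R_t),Z_s-Z_t)|>\kappa\big\}\wedge(t+h)\wedge T .
\]
Let $\Delta^a_h(t,p,z)$ be the value at $(t,p,z)$ of using $a$ until $\theta(t,h)$ and $\us$ afterwards, minus $V(t,p,z)$.

\begin{definition}\label{def_equ}
The feedback $\us$ is an \emph{equilibrium} if
\[
\limsup_{h\downarrow0}\frac{\Delta^a_h(t,p,z)}{h}\le0\qquad\text{for all }a\in U\text{ and }(t,p,z)\in[0,T)\times\R\times\mathcal O.
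\]
\end{definition}

For $\kappa=\infty$ this is the condition of \cite{bkm} and \cite{lindensjo}, required for constant deviations only. For $\kappa<\infty$ the deviation ends on leaving a ball, as in \cite{bs}.

From now on $Z$ starts from an arbitrary point $(t_0,z_0)$ with $t_0<T$. For a function $f(t,p,z)$ write
\[
f_s(p):=f(s,p,Z_s),\qquad f^+_s(p):=f(s,p,Z_{s-}+\eta_Z(s,Z_{s-},e)),
\]
where the mark $e$ is suppressed. Put $\us_s(p):=\us(s,p,Z_{s-})$. When an allocation $u$ is given, we write $G_s=\int_{t_0}^su\cdot dR$ and $f^p_s:=f_s(p+G_s)$. For $u\equiv a$, a stopping time $\tau$ and $\theta=\theta(\tau,h)$, the strong Markov property gives
\begin{equation}\label{eq:gain}
\begin{split}
\Delta^a_h(\tau,p+G_\tau,Z_\tau)&=\E_\tau[F^p_\theta-F^p_\tau]+\gamma g^p_\tau\,\E_\tau[g^p_\theta-g^p_\tau]+\tfrac\gamma2\big(\E_\tau[g^p_\theta-g^p_\tau]\big)^2\\
&=\E_\tau[V^p_\theta-V^p_\tau]-\tfrac\gamma2\Var_\tau(g^p_\theta).
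\end{split}
\end{equation}

Since $V$ and $g$ need not be continuous in $(t,z)$, we replace derivatives in these variables by It\^o coefficients. Let $f$ be Borel and locally Lipschitz in $p$. We say that $f$ has \emph{market coefficients} $(f^\circ,f^W)$ if $f^\circ_s$ is a distribution, $f^W_s$ is a locally integrable $\R^d$-valued function, and for every $\varphi\in C_c^\infty(\R)$ the process $\langle f_s,\varphi\rangle$ is an It\^o process with drift $\langle f^\circ_s,\varphi\rangle$ and Brownian coefficient $\langle f^W_s,\varphi\rangle$. These coefficients are unique a.e. For smooth $f$, the first is $\partial_tf$ plus the generator of $Z$ applied to $f$, and the second is $\sigma_Z^\T\nabla_zf$.

Let $a$ be a constant vector or the function $\us_s(\cdot)$. Define
\begin{align}
\begin{split}
\langle\A^a_sf,\varphi\rangle:={}&\langle f^\circ_s,\varphi\rangle+\int_\R\Big(a\cdot\mu\,f_s'\varphi-\tfrac12f'_s\,(|\sigma^\T a|^2\varphi)'-f^W_s\cdot(\varphi\,\sigma^\T a)'\Big)dp\\
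&+\int_E\int_\R\varphi(p)\big(f^+_s(p+a\cdot\eta)-f^+_s(p)-a\cdot\eta\,f'_s(p)\big)\,dp\,d\nu,
\end{split}\label{eq:A}\\
\Gamma^a_sg(p):={}&|g^W_s(p)+g'_s(p)\sigma^\T a|^2+\int_E\big(g^+_s(p+a\cdot\eta)-g_s(p)\big)^2d\nu .\notag
\end{align}
For smooth functions, $\A^a$ is the generator of $(s,P^a_s,Z_s)$, and $-\frac\gamma2\Gamma^ag=\gamma g\A^ag-\frac\gamma2\A^ag^2$ is the term denoted by $\mathcal G^ag$ in \cite{bs}.

\begin{definition}\label{def_hjb}
The triple $(\us,V,g)$ is a \emph{weak solution of the extended HJB system} along $Z$ if $V$ and $g$ have market coefficients and, for a.e.\ $(s,\omega)$, in the sense of distributions on $\R$,
\begin{equation}\label{eq:hjb}
\begin{split}
\A^a_sV-\tfrac\gamma2\Gamma^a_sg&\le0\quad\text{for all }a\in U,\\
\A^{\us}_sV-\tfrac\gamma2\Gamma^{\us}_sg&=0,\\
\A^{\us}_sg&=0,\\
V(T,p,z)=g(T,p,z)&=p-D(p,z).
\end{split}
\end{equation}
\end{definition}

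The first two lines say that the supremum over $a\in U$ is zero and that $\us$ realizes it. Suppose that the functions are smooth and that the left-hand sides are continuous functions of $(s,p,Z_s)$. Then letting $s\downarrow t_0$ gives the classical system at $(t_0,p,z_0)$.

Finally, $\Gamma^a_sg$ is defined for almost every $p$. We fix its value at every $p$ by
\[
\bar\Gamma^a_s(p):=\limsup_{j\to\infty}\frac j2\int_{p-1/j}^{p+1/j}\Gamma^a_sg(q)\,dq,\qquad a\in U.
\]

\section{Sufficiency and Necessity}

The first theorem identifies the first line of \eqref{eq:hjb} with the equilibrium condition averaged over wealth.

\begin{theorem}\label{thm_suf}
Let Assumption \ref{ass} hold and let $\us$ be a wealth-Lipschitz feedback. For every $(t_0,z_0)$, the functions $V$ and $g$ have market coefficients and satisfy the last three lines of \eqref{eq:hjb}. For all $a\in U$ and $0\le\varphi\in C^\infty_c(\R)$,
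\begin{equation}\label{eq:var}
\lim_{h\downarrow0}\frac1h\int_\R\varphi(q)\Delta^a_h(t,q,Z_t)\,dq=\big\langle\A^a_tV-\tfrac\gamma2\Gamma^a_tg,\varphi\big\rangle
\end{equation}
in $dt\otimes\PP$-measure. The triple $(\us,V,g)$ is a weak solution if and only if all these limits are nonpositive a.e.
\end{theorem}

The second theorem is our main result.

\begin{theorem}\label{thm_nec}
Let Assumption \ref{ass} hold and let $\us$ be a wealth-Lipschitz equilibrium. Then the following holds for every $(t_0,z_0)$.
\begin{enumerate}[(i)]
\item The triple $(\us,V,g)$ is a weak solution of the extended HJB system.
\item For every initial wealth $p$ and every stopping time $\tau$ with values in $[t_0,T]$,
\begin{equation}\label{eq:dpp}
V(t_0,p,z_0)=\max_{u\in\mathcal U}\ \E\Big[V(\tau,P^u_\tau,Z_\tau)-\frac\gamma2\int_{t_0}^\tau\bar\Gamma^{u_s}_s(P^u_s)\,ds\Big],
\end{equation}
and $\us$ attains the maximum.
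\item For a.e.\ $(s,\omega)$ at which $\int_E|\eta|\,d\nu<\infty$ and $a\mapsto\sigma^\T a$ is not constant on $U$, the distributions $V^\circ_s$, $V''_s$ and $(V^W_s)'$ are Radon measures, and the singular part of $V_s''$ is nonpositive. Denote their Lebesgue densities by the same symbols. Then, for almost every $p$,
\begin{align*}
0=\max_{a\in U}\Big\{&V^\circ_s(p)+a\cdot\mu\,V'_s(p)+\tfrac12|\sigma^\T a|^2V''_s(p)+\sigma^\T a\cdot(V^W_s)'(p)\\
&+\int_E\big(V^+_s(p+a\cdot\eta)-V^+_s(p)-a\cdot\eta\,V'_s(p)\big)d\nu-\tfrac\gamma2\Gamma^a_sg(p)\Big\},
\end{align*}
and $a=\us_s(p)$ is a maximizer.
\end{enumerate}
\end{theorem}

We prepare the proofs with four lemmas, none of which uses the equilibrium property. Let $\mathfrak F$ be the linear span of $g$, $g^2$ and $Q$. It contains $F$ and $V$. By \eqref{eq:gronwall}, $g$ and $\sqrt Q$ are Lipschitz in $p$, uniformly in $(t,z)$. Since $|g|\le\sqrt Q$, each $f\in\mathfrak F$ satisfies $|f|\le C(1+Q)$ and
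\begin{equation}\label{eq:growth}
|f(t,p,z)-f(t,q,z)|\le C|p-q|\big(1+\sqrt{Q(t,q,z)}+|p-q|\big).
\end{equation}
Moreover, $Q_s(P^{t_0,0}_s)$ is a uniformly integrable martingale. Comparing $p+G_s$ with $P^{t_0,0}_s$, we see that for compact $K$ and $\E\int|u_s|_s^2\,ds<\infty$,
\begin{equation}\label{eq:classD}
\sup_{p\in K}|f^p_s|\quad\text{is of class (D)}.
\end{equation}

A large jump can reverse the order of two wealth levels, so we restart the flow after each such jump. The set $E_1:=\{\ell>1/2\}$ has finite $\nu$-measure. Let $T_0=t_0$, and let $T_1,T_2,\dots$ be the successive times of the atoms of $\Pi$ after $t_0$ with mark in $E_1$, equal to $\infty$ when there are no more. Put $I_k:=[T_k,T_{k+1})\cap[t_0,T]$. For $T_k\wedge T\le s\le T$, let $\Phi^k_s(x)$ be the wealth under $\us$ started from $x$ at $T_k\wedge T$, and let
\[
M^{k,f}_s(x):=f_s(\Phi^k_s(x)).
\]

\begin{lemma}\label{lem_flow}
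There is a version of $\Phi^k$ with the following properties.
\begin{enumerate}[(a)]
\item For all $N$ and $f\in\mathfrak F$, the processes $\Phi^k$ and $M^{k,f}$ are It\^o processes in $H^1_N$. The coefficients of $\Phi^k$ and $M^{k,g}$ are square integrable, and $M^{k,g}$, $M^{k,Q}$ are martingales.
\item Almost surely, the maps $\Phi^k_s$, $s\in I_k$, and their left limits in time up to $T_{k+1}\wedge T$, are increasing bijections of $\R$ with locally absolutely continuous inverses. Also, $\Phi^k_s(x)\to\pm\infty$ as $x\to\pm\infty$, uniformly in $s\in I_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $k$ from $\Phi$ and $M$.

(a) A Lipschitz map from $(-N,N)$ into an $L^2$-space belongs to $H^1((-N,N);L^2)$, which is canonically the space $L^2(H^1_N)$. By \eqref{eq:lip} and \eqref{eq:gronwall}, this applies to the three coefficients of $\Phi(x)$, regarded as elements of the $L^2$-spaces of predictable functions. Integrating the resulting $H^1_N$-valued coefficients, starting from the identity map, gives an It\^o process in $H^1_N$. Its value at $x$ is a version of $\Phi(x)$, because point evaluation is continuous.

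For the same reason, $\Phi_T-D(\Phi_T,Z_T)$ belongs to $L^2(\Omega;H^1_N)$, and its square belongs to $L^1(\Omega;H^1_N)$. Consider the c\`adl\`ag martingales closed by these two variables. For fixed $x$ they agree with $M^g(x)$ and $M^Q(x)$ at every stopping time, by the strong Markov property. By the section theorem and continuity in $x$, they agree for all $(s,x)$ almost surely. Finally, $M^{g^2}=(M^g)^2$ is an It\^o process by It\^o's formula.

(b) Fix $x<y$. On $I_k$, the quotient $(\Phi(y)-\Phi(x))/(y-x)$ coincides with the stochastic exponential of an It\^o process. By \eqref{eq:lip}, the drift and the Brownian coefficient of that process are bounded by $L+\int_{E_1}\ell\,d\nu$, and its jump coefficient by $\ell\,1_{\{\ell\le1/2\}}$. The quotient is therefore positive. Its reciprocal is again such an exponential, with bounded drift and Brownian coefficient and with jump coefficient bounded by $2\ell$. Gronwall's lemma gives
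\begin{equation}\label{eq:neg}
\E\Big[\sup_{s\in I_k}\frac{y-x}{\Phi_s(y)-\Phi_s(x)}\Big]\le C,
\end{equation}
with $C$ independent of $x,y$. Fixing one of the points at $0$ and using monotonicity proves the last assertion.

For a dyadic partition $(x_i)$ of $[-N,N]$, consider
\[
\sup_{s\in I_k}\sum_i\frac{(x_{i+1}-x_i)^2}{\Phi_s(x_{i+1})-\Phi_s(x_i)}.
\]
By the Cauchy-Schwarz inequality this increases under refinement, and by \eqref{eq:neg} its expectation is at most $2NC$. Its limit $S$ is thus finite a.s. Using the Cauchy-Schwarz inequality again, and continuity in $x$, we obtain
\[
\Big(\sum_i(y_i-x_i)\Big)^2\le S\sum_i\big(\Phi_s(y_i)-\Phi_s(x_i)\big)
\]
for all $s\in I_k$ and all finite families of disjoint intervals $(x_i,y_i)\subseteq[-N,N]$. This inequality passes to left limits. It gives strict monotonicity and absolute continuity of the inverse.
\end{proof}

On $I_k$ we have $f_s=M^{k,f}_s\circ(\Phi^k_s)^{-1}$. Consequently $s\mapsto f_s$ is c\`adl\`ag for locally uniform convergence and jumps only at atoms of $\Pi$. The same holds for $f^p_s$. In particular these processes do not jump at predictable times.

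For $s\in I_k$, let $\alpha^f_s(q)$, $\zeta^f_s(q)$ and $\beta^f_s(q,e)$ be the coefficients of $M^{k,f}$ evaluated at $x=(\Phi^k_s)^{-1}(q)$. They are locally absolutely continuous in $q$. Two predictable functions that agree at the atoms of $\Pi$ agree $ds\otimes\nu\otimes\PP$-a.e., so
\begin{equation}\label{eq:beta}
\beta^f_s(q,e)=f^+_s(q+\us_s(q)\cdot\eta)-f_s(q).
\end{equation}
For $a\in\R^n$ put $\delta(q):=a-\us_s(q)$. For a Lipschitz function $\psi$ with compact support define
\begin{equation}\label{eq:Lambda}
\begin{split}
\Lambda^{f,a}_s(\psi):={}&\int_\R\Big(\big(\alpha^f_s+f'_s\,\delta\cdot\mu+(\zeta^f_s)'\cdot\sigma^\T\delta\big)\psi-\tfrac12f'_s|\sigma^\T\delta|^2\psi'\Big)dq+\int_E\mathcal I(e)\,\nu(de),\\
\mathcal I(e):={}&\int_\R\psi(q)\big(f^+_s(q+a\cdot\eta)-f^+_s(q+\us_s(q)\cdot\eta)-f'_s(q)\,\delta(q)\cdot\eta\big)dq .
\end{split}
\end{equation}

\begin{lemma}\label{lem_bound}
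Let $f\in\mathfrak F$ and let $K$ be a compact interval. For a.e.\ $(s,\omega)$, the quantity $\Lambda^{f,a}_s(\psi)$ is well defined and continuous in $(a,\psi)\in\R^n\times\mathcal T_K$. If $\int_{t_0}^T|u_s|_s^2\,ds<\infty$ a.s., then
\[
\int_{t_0}^T\sup_{\psi\in\mathcal T_K}|\Lambda^{f,u_s}_s(\psi)|\,ds<\infty\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
We argue pathwise. Constants may depend on $\omega$ and $K$, but not on $s,a,\psi$. Let $K_1$ be the closed $1$-neighbourhood of $K$. By Lemma \ref{lem_flow} there is $N$ with $K_1\subseteq\Phi^k_s((-N,N))$ for all $k$ and all $s\in I_k$. A monotone change of variable preserves suprema and total variations. Hence, on $K_1$, those of $\alpha^f,\zeta^f,\beta^f$ are bounded by a constant times the $H^1_N$-norms of the coefficients of $M^{k,f}$, which we denote by $\|\alpha^f\|,\|\zeta^f\|,\|\beta^f\|$. Also $f_s'$ and $Q_s$ are bounded on $K_1$, uniformly in $s$.

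The first integral in \eqref{eq:Lambda} is therefore bounded by $C(1+\|\alpha^f\|+\|\zeta^f\|^2+\sup_{K_1}|\delta|_s^2)$. It is continuous in $(a,\psi)$, because uniform convergence in $\mathcal T_K$ implies weak-$*$ convergence of the derivatives.

Put $w(e)=\sup_{K_1}|\delta\cdot\eta|$ and $b(e)=\|\beta^f\|+\|\beta^Q\|$. We claim that
\begin{equation}\label{eq:Ibound}
|\mathcal I|\le C\big(1_{E_1}+w^2+b^2\wedge b\big).
\end{equation}
By \eqref{eq:growth} and \eqref{eq:beta}, we always have $|\mathcal I|\le Cw(1+\sqrt b+w)\le C(1+w^2+b)$. This proves the claim if $e\in E_1$, $w>1$ or $b>1$.

In the remaining case, $\chi(q)=q+\us_s(q)\cdot\eta$ is an increasing bi-Lipschitz bijection of $\R$, and $f^+_s\circ\chi=f_s+\beta^f_s$. Let $\Psi$ be a primitive of $\psi$. The function $\Psi(q-\delta(q)\cdot\eta)-\Psi(q)$ vanishes outside $K_1$, since $q-\delta(q)\cdot\eta$ is increasing and $w\le1$. A substitution gives
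\[
\int\psi(q)f^+_s(q+a\cdot\eta)\,dq=\int(f_s+\beta^f_s)(q)\,\frac{d}{dq}\Psi(q-\delta(q)\cdot\eta)\,dq.
\]
Integrating by parts, we find
\[
\mathcal I=-\int f'_s\big(\Psi(q-\delta\cdot\eta)-\Psi(q)+\psi(q)\,\delta\cdot\eta\big)dq-\int(\beta^f_s)'\big(\Psi(q-\delta\cdot\eta)-\Psi(q)\big)dq .
\]
Thus $|\mathcal I|\le C(w^2+bw)$, which proves \eqref{eq:Ibound}.

Finally, $w\le|a\cdot\eta|+|\us_s(0)\cdot\eta|+C\ell$. The integrability statement follows, and dominated convergence gives the continuity.
\end{proof}

The next lemma takes the place of Dynkin's formula.

\begin{lemma}\label{lem_ito}
Let $f\in\mathfrak F$ and $\varphi\in C_c^\infty(\R)$. Let $u$ be predictable and $\R^n$-valued with $\E\int_{t_0}^T|u_s|_s^2\,ds<\infty$. Put $\psi_s=\varphi(\cdot-G_s)$ and $\delta=u_s-\us_s$. Then $X_s=\int\varphi(p)f^p_s\,dp$ is an It\^o process with drift $\Lambda^{f,u_s}_s(\psi_s)$ and Brownian coefficient $\langle\zeta^f_s+f'_s\sigma^\T\delta,\psi_s\rangle$.
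\end{lemma}

\begin{proof}
Fix $k$ and work on $\{T_k<T\}$. Put $M=M^{k,f}$ and $Y=\Phi^k-G$. Let $\rho_N$ be the first time $s\ge T_k$ at which $(Y_s(-N),Y_s(N))$ fails to contain the support of $\varphi$, truncated at $T_{k+1}\wedge T$. By Lemma \ref{lem_flow}, almost surely $\rho_N=T_{k+1}\wedge T$ for large $N$. On $[T_k,\rho_N)$ a change of variable gives
\[
X_s=\Theta(M_s,Y_s),\qquad\Theta(M,Y):=\int_{-N}^NM\varphi(Y)Y'\,dx .
\]
The function $\Theta$ is smooth on $H^1_N\times H^1_N$, and its derivatives are bounded on bounded sets. At the points in question, integration by parts produces no boundary terms and yields
\begin{align*}
\partial\Theta[v,y]&=\int(vY'-M'y)\,\varphi(Y)\,dx,\\
\tfrac12\partial^2\Theta[(v,y),(v,y)]&=-\int\big(v'y\,\varphi(Y)+\tfrac12M'y^2\varphi'(Y)\big)dx .
\end{align*}

By It\^o's formula, on $[T_k,\rho_N)$ the process $X-X_{T_k}$ is the sum of $\int\partial\Theta\,d(M,Y)$, the second order Brownian term, and
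\begin{equation}\label{eq:jumpsum}
\sum_s\big(X_s-X_{s-}-\partial\Theta[M_s-M_{s-},Y_s-Y_{s-}]\big),
\end{equation}
with derivatives taken at the left limits. This identity extends to the time $\rho_N$, as both sides have the same jump there. Hence $X$ is a semimartingale. It is special by \eqref{eq:classD}. So \eqref{eq:jumpsum} has locally integrable variation, and its compensator is obtained by integrating against $ds\,\nu(de)$.

It remains to compute the terms. The coefficients of $Y$ are $-\delta\cdot\mu$, $-\sigma^\T\delta$ and $-\delta\cdot\eta$, evaluated at $q=\Phi^k_s(x)$. After the substitution $q=\Phi^k_s(x)$, the first two terms give the stated Brownian coefficient and the first integral in \eqref{eq:Lambda}. For a.e.\ $s$, the summand of \eqref{eq:jumpsum} belonging to the mark $e$ is
\[
\int\psi_s(q)\big(f^+_s(q+u_s\cdot\eta)-f_s(q)-\beta^f_s(q,e)-f'_s(q)\,\delta\cdot\eta\big)dq,
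\]
which equals $\mathcal I(e)$ by \eqref{eq:beta}.
\end{proof}

\begin{lemma}\label{lem_id}
Every $f\in\mathfrak F$ has the market coefficients $f^\circ=\Lambda^{f,0}$ and $f^W=\zeta^f-f'\sigma^\T\us$. Almost everywhere, for all $a\in\R^n$ and $\varphi\in C_c^\infty(\R)$,
\begin{gather}
\A^af=\Lambda^{f,a},\qquad\A^{\us}f=\alpha^f,\label{eq:id1}\\
\Lambda^{F,a}(\varphi)+\gamma\Lambda^{g,a}(\varphi g)=\big\langle\A^aV-\tfrac\gamma2\Gamma^ag,\varphi\big\rangle.\label{eq:id2}
\end{gather}
Moreover, the last three lines of \eqref{eq:hjb} hold.
\end{lemma}

\begin{proof}
The first statement is Lemma \ref{lem_ito} with $u=0$. Insert it into \eqref{eq:A}, and write $v=\sigma^\T\us$ and $c=\sigma^\T a$. The terms involving $\sigma$ add up to
\[
\int\Big((\zeta^f)'\cdot(c-v)\varphi-\tfrac12f'|c-v|^2\varphi'+f'(v-c)\cdot c'\varphi\Big)dq .
\]
The last summand vanishes both for constant $a$ and for $a=\us$. The drift and jump terms add up to those of \eqref{eq:Lambda}. For $a=\us$ only $\alpha^f$ remains. This proves \eqref{eq:id1}.

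By Lemma \ref{lem_flow} and It\^o's formula,
\[
\alpha^g=\alpha^Q=0,\qquad\zeta^{g^2}=2g\zeta^g,\qquad\alpha^{g^2}=|\zeta^g|^2+\int_E(\beta^g)^2d\nu=\Gamma^{\us}g .
\]
This gives the second and third line of \eqref{eq:hjb}. The fourth holds by definition. Inserting the same relations into \eqref{eq:Lambda}, we get
\begin{align*}
\Lambda^{g^2,a}(\varphi)-2\Lambda^{g,a}(\varphi g)=\int\varphi\Big(&\alpha^{g^2}+2g'\zeta^g\cdot\sigma^\T\delta+(g')^2|\sigma^\T\delta|^2\\
&+\int_E\big((g^+(q+a\cdot\eta)-g(q))^2-(\beta^g)^2\big)d\nu\Big)dq .
\end{align*}
The right-hand side equals $\langle\Gamma^ag,\varphi\rangle$, because $g^W+g'\sigma^\T a=\zeta^g+g'\sigma^\T\delta$. Since $F=V-\frac\gamma2g^2$, this is \eqref{eq:id2}.
\end{proof}

Both theorems use the following localization. Fix $a\in U$ and $0\le\varphi\in C_c^\infty(\R)$, and let $G$ belong to $u\equiv a$. For an integer $N$ with $\operatorname{supp}\varphi\subseteq[-N,N]$, put $K=[-2N-1,2N+1]$ and
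\[
c_s:=\sup_{\psi\in\mathcal T_K}\big(|\Lambda^{F,a}_s(\psi(\cdot-G_s))|+|\Lambda^{g,a}_s(\psi(\cdot-G_s))|\big).
\]
Since $G$ has bounded paths, $c$ is pathwise integrable by Lemma \ref{lem_bound}. For stopping times $t_0\le\rho_0\le\rho\le T$, call the interval $[\rho_0,\rho)$ \emph{good} if there are such an $N$ and an integer $N_1$ with the following properties:
\begin{itemize}
\item for $t_0\le s<\rho$ we have $|G_s|\le N$, $\ \sup_{p\in K}|g^p_s|\le N_1$ and $\int_{t_0}^sc_r\,dr\le N_1$;
\item each $s\in[t_0,\rho)$ lies in some $I_k$ with $k<N_1$, and $K+G_s\subseteq\Phi^k_s([-N_1,N_1])$;
\item $|(G_s-G_{\rho_0},Z_s-Z_{\rho_0})|\le\kappa/2$ for $\rho_0\le s<\rho$.
\end{itemize}
Countably many good intervals cover $[t_0,T)$ almost surely. Indeed, on a given path the first two conditions hold up to $T$ if first $N$ and then $N_1$ is large. The third is achieved by cutting at successive exit times, of which there are finitely many.

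Fix a good interval. On $\{\tau<\rho\}$, each $p\in K$ satisfies $p+G_\tau=\Phi^k_\tau(x)$ with $k<N_1$ and $|x|\le N_1$. Since $g$ is Lipschitz in wealth, any stopping time $\theta\ge\tau$ satisfies
\[
|g^p_\theta-g^p_\tau|\le|M^{k,g}_\theta(x)-M^{k,g}_\tau(x)|+C|\Phi^k_\theta(x)-\Phi^k_\tau(x)|+C|G_\theta-G_\tau|.
\]
Let $A$ be a large multiple of the time integral of the squared norms of the coefficients of $G$ and of $\Phi^k,M^{k,g}$, $k<N_1$, the latter in $H^1_{N_1}$. Then $A$ is increasing and absolutely continuous, $A_T$ is integrable by Lemma \ref{lem_flow}, and
\begin{equation}\label{eq:energy}
\E_\tau\Big[\sup_{p\in K}(g^p_\theta-g^p_\tau)^2\Big]\le\E_\tau[A_\theta-A_\tau]\quad\text{on }\{\tau<\rho\}.
\end{equation}

For $t\in[\rho_0,\rho)$ write $\theta=\theta(t,h)$ and $\hat\theta=(t+h)\wedge\rho$. Then, for $f\in\mathfrak F$,
\begin{equation}\label{eq:overshoot}
\lim_{h\downarrow0}\frac1h\,\E\int_{\rho_0}^\rho\sup_{p\in K}\Big(|f^p_\theta-f^p_{\hat\theta}|+|g^p_\theta-g^p_{\hat\theta}|^2\Big)dt=0 .
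\end{equation}
To see this, note that by the third condition $\theta=\hat\theta$ unless $t=\rho-r$ with $0<r<h$. For fixed $r$ we then have $\hat\theta=\rho$, and on $\{\rho-r\ge\rho_0\}\in\F_\rho$ the time $\theta$ agrees with a stopping time in $[\rho,\rho+h]$. By right-continuity and \eqref{eq:classD}, the expectation of the integrand tends to zero uniformly over such stopping times. Averaging over $r$ gives \eqref{eq:overshoot}.

\begin{proof}[Proof of Theorem \ref{thm_suf}]
The first assertion is contained in Lemma \ref{lem_id}. It suffices to prove \eqref{eq:var} on a good interval.\\

\noindent\textsc{Step 1:} We allow random test functions.\\
Let $f\in\{F,g\}$ and let $\psi$ be smooth and supported in $K$. By Lemma \ref{lem_ito}, $\int\psi(p)f^p_s\,dp$ minus the integral of its drift is a local martingale. Stopped at $\rho$, it is of class (D) and hence a martingale. Thus, on $\{t<\rho\}$,
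\begin{equation}\label{eq:random}
\E_t\int\psi(p)\,(f^p_{\hat\theta}-f^p_t)\,dp=\E_t\int_t^{\hat\theta}\Lambda^{f,a}_s(\psi(\cdot-G_s))\,ds .
\end{equation}
This extends to $\F_t$-measurable $\psi$ with support in $[-2N,2N]$ and a bounded Lipschitz constant. Such a $\psi$ is a uniform limit of $\F_t$-measurable smooth functions taking finitely many values in a fixed multiple of $\mathcal T_K$. We pass to the limit by Lemma \ref{lem_bound} and dominated convergence.\\

\noindent\textsc{Step 2:} We treat the two linear terms in the first line of \eqref{eq:gain}.\\
Multiply them by $\varphi(p+G_t)/h$ and integrate in $p$. By \eqref{eq:overshoot} we may replace $\theta$ by $\hat\theta$. By Step 1, the result is $h^{-1}\E_t\int_t^{\hat\theta}\lambda_{t,s}\,ds$, where
\[
\lambda_{t,s}=\Lambda^{F,a}_s\big(\varphi(\cdot+G_t-G_s)\big)+\gamma\Lambda^{g,a}_s\big((\varphi g_t)(\cdot+G_t-G_s)\big).
\]
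We have $|\lambda_{t,s}|\le Cc_s$ for $t\le s<\rho$. If $s$ is not a jump time, the two test functions converge uniformly to $\varphi$ and $\varphi g_s$ as $t\uparrow s$, with bounded Lipschitz constants. So $\lambda_{t,s}\to\lambda_{s,s}$ a.e.\ by Lemma \ref{lem_bound}. Fubini's theorem and dominated convergence give
\[
\frac1h\,\E\int_{\rho_0}^\rho\int_t^{\hat\theta}|\lambda_{t,s}-\lambda_{s,s}|\,ds\,dt\to0 .
\]
Further, $h^{-1}\int_t^{\hat\theta}\lambda_{s,s}\,ds\to\lambda_{t,t}$ in $L^1(dt\otimes\PP)$ on the good interval, and $\E_t$ is a contraction. The linear terms therefore converge to $\lambda_{t,t}$. By \eqref{eq:id2}, this is the right-hand side of \eqref{eq:var}.\\

\noindent\textsc{Step 3:} We show that the quadratic term is negligible.\\
By \eqref{eq:overshoot} it suffices to consider $y_t(p)^2$, where $y_t(p)=\E_t[g^p_{\hat\theta}-g^p_t]$. We take a version that is Lipschitz in $p$ with a deterministic constant. Let $B_h$ be the part of the good interval on which $\E_t[A_{\hat\theta}-A_t]\le\sqrt h$. By Markov's inequality, the rest of the interval has measure at most $\sqrt h\,\E A_T$. On $B_h$ we have $\sup_K|y_t|\le h^{1/4}$ by \eqref{eq:energy}. Apply \eqref{eq:random} with $f=g$ and $\psi=1_{B_h}\varphi(\cdot+G_t)y_t$. This gives
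\[
\frac1h\,\E\int_{\rho_0}^\rho1_{B_h}\int\varphi(p+G_t)y_t(p)^2\,dp\,dt\le\E\int_{\rho_0}^\rho c^h_s\,ds,
\]
where $c^h_s$ is the supremum of $|\Lambda^{g,a}_s(\psi(\cdot-G_s))|$ over $\psi\in C\mathcal T_K$ with $\sup|\psi|\le Ch^{1/4}$. Now $c^h\le Cc$, and $c^h\to0$ a.e.\ by Lemma \ref{lem_bound}. Hence the quadratic term, divided by $h$, tends to zero in measure. This proves \eqref{eq:var}.

If all limits in \eqref{eq:var} are nonpositive a.e., we choose a common null set for countable dense families of $a\in U$ and of $\varphi\ge0$. The continuity in Lemma \ref{lem_bound}, together with \eqref{eq:id2}, then gives the first line of \eqref{eq:hjb}. The converse is immediate.
\end{proof}

To deduce necessity we have to interchange the limit in Definition \ref{def_equ} with the integral over wealth. This is the purpose of the next lemma, the only place where the equilibrium condition is needed at every point. We keep $u\equiv a\in U$.

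\begin{lemma}\label{lem_chain}
Let $\us$ be an equilibrium, $p\in\R$, $h_0>0$, and let $\rho\le T$ be a stopping time. Let $A$ be a continuous, adapted, increasing and integrable process such that
\[
\Var_\tau(g^p_\theta)\le\E_\tau[A_\theta-A_\tau]\quad\text{on }\{\tau<\rho\}
\]
for all stopping times $\tau\le\theta\le(\tau+h_0)\wedge T$. Then $V^p-\frac\gamma2A$, stopped at $\rho$, is a supermartingale.
\end{lemma}

\begin{proof}
Fix stopping times $\rho_1\le\rho_2\le\rho$ and $0<\varepsilon<h_0$. The process $Y_s=V^p_s-\frac\gamma2A_s-2\varepsilon s$ is c\`adl\`ag, of class (D), and does not jump at predictable times. Let $\mathcal S$ be the set of stopping times $\tau$ with
\[
\rho_1\le\tau\le(\rho_2+\varepsilon)\wedge T,\qquad\E Y_\tau\le\E Y_{\rho_1}.
\]
It contains $\rho_1$, and by the properties of $Y$ it is closed under increasing limits. Starting from $\tau_1=\rho_1$, choose $\tau_{j+1}\ge\tau_j$ in $\mathcal S$ with
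\[
\E\tau_{j+1}\ge\sup\{\E\tau:\ \tau\in\mathcal S,\ \tau\ge\tau_j\}-1/j .
\]
The limit $\tau$ of this sequence is a maximal element of $\mathcal S$.

Suppose that $\{\tau<\rho_2\}$ has positive probability. On this event, all sufficiently small $h=1/j$ satisfy
\[
h\le\varepsilon,\qquad\Delta^a_h(\tau,p+G_\tau,Z_\tau)\le\varepsilon h,\qquad h\le2\,\E_\tau[\theta(\tau,h)-\tau].
\]
The second inequality comes from Definition \ref{def_equ}. The third holds because, by right-continuity, the ball is not left immediately. Take the largest such $h$, which is $\F_\tau$-measurable. Put $\theta=\theta(\tau,h)$ on $\{\tau<\rho_2\}$ and $\theta=\tau$ elsewhere. By \eqref{eq:gain}, on $\{\tau<\rho_2\}$,
\[
\E_\tau[V^p_\theta-V^p_\tau]\le\varepsilon h+\tfrac\gamma2\Var_\tau(g^p_\theta)\le\E_\tau\big[2\varepsilon(\theta-\tau)+\tfrac\gamma2(A_\theta-A_\tau)\big].
\]
Hence $\theta\in\mathcal S$, which contradicts maximality.

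Thus $\rho_2\le\tau\le\rho_2+\varepsilon$. Letting $\varepsilon\downarrow0$ in $\E Y_\tau\le\E Y_{\rho_1}$ gives $\E[V^p_{\rho_2}-\frac\gamma2A_{\rho_2}]\le\E[V^p_{\rho_1}-\frac\gamma2A_{\rho_1}]$. Since $\rho_1\le\rho_2$ were arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_nec}] There are four steps.\\

\noindent\textsc{Step 1:} We prove (i).\\
Fix $a$, $\varphi\ge0$ and a good interval. By \eqref{eq:energy}, Lemma \ref{lem_chain} applies to every $p\in K$. Dropping the variance in \eqref{eq:gain}, we obtain for $t\in[\rho_0,\rho)$
\[
\frac1h\Delta^a_h(t,p+G_t,Z_t)\le\frac\gamma{2h}\E_t[A_{\hat\theta}-A_t]+\frac1h\E_t\Big[\sup_{q\in K}|V^q_\theta-V^q_{\hat\theta}|\Big].
\]
The right-hand side converges in $L^1(dt\otimes\PP)$ on the good interval, by absolute continuity of $A$ and by \eqref{eq:overshoot}. Along $h=1/j$, the positive parts of the left-hand side are therefore uniformly integrable for $dt\otimes\PP\otimes dp$, where $p$ ranges over $K$. By Definition \ref{def_equ} they tend to zero pointwise, hence in $L^1$. Multiplying by $\varphi(p+G_t)$ and integrating in $p$ shows that the limit in \eqref{eq:var} is nonpositive a.e. Theorem \ref{thm_suf} now gives (i).\\

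\noindent\textsc{Step 2:} We prove the inequality ``$\ge$'' in \eqref{eq:dpp}.\\
Let $u\in\mathcal U$, with gains $G$. Since $g$ is Lipschitz in wealth, \eqref{eq:beta} and Lemma \ref{lem_id} give
\begin{equation}\label{eq:Gam}
\big|\Gamma^a_sg(q)^{1/2}-\Gamma^{\us}_sg(q)^{1/2}\big|\le C|a-\us_s(q)|_s,\qquad\Gamma^{\us}_sg=|\zeta^g_s|^2+\int_E(\beta^g_s)^2d\nu .
\end{equation}
By Lemma \ref{lem_flow}, the essential supremum of $\Gamma^{u_s}_sg(q+G_s)$ over $|q-p|\le2$ is thus pathwise integrable in $s$. Let $\tau_i$ be the minimum of $\tau$ and the first time its integral reaches $i$.

Let $\varphi\ge0$ be smooth and supported in $[p-2,p+2]$. By (i), Lemma \ref{lem_ito} and \eqref{eq:id1},
\[
\int\varphi(q)\Big(V^q_s-\frac\gamma2\int_{t_0}^s\Gamma^{u_r}_rg(q+G_r)\,dr\Big)dq
\]
is a local supermartingale. Stopped at $\tau_i$ it is of class (D), so its expectation at $\tau_i$ is at most its initial value. By dominated convergence this remains true for $\varphi=\frac j21_{[p-1/j,p+1/j]}$. Let $j\to\infty$. We use continuity of $V$ in wealth and \eqref{eq:classD} for the first term, and the reverse Fatou lemma for the second. This yields
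\[
V(t_0,p,z_0)\ge\E\Big[V^p_{\tau_i}-\frac\gamma2\int_{t_0}^{\tau_i}\bar\Gamma^{u_s}_s(p+G_s)\,ds\Big].
\]
Finally let $i\to\infty$, using \eqref{eq:classD} and monotone convergence.\\

\noindent\textsc{Step 3:} We show that $\us$ gives equality.\\
Let $P=P^{t_0,p}$ and $u_s=\us_s(P_{s-})$. The function $\Gamma^{\us}_sg$ in \eqref{eq:Gam} is continuous. Hence \eqref{eq:Gam} and \eqref{eq:lip} give $\bar\Gamma^{u_s}_s(P_s)=\Gamma^{\us}_sg(P_s)$ a.e. By uniqueness, $P_s=\Phi^k_s(P_{T_k})$ for $s\ge T_k$, so $g_s(P_s)=M^{k,g}_s(P_{T_k})$. Therefore $\Gamma^{\us}_sg(P_s)$ is the density of the predictable quadratic variation of the square integrable martingale $g_s(P_s)$. Since $F_s(P_s)$ is a martingale and $V=F+\frac\gamma2g^2$, equality follows. This proves (ii).\\

\noindent\textsc{Step 4:} We prove (iii).\\
Fix a point $(s,\omega)$ as in (iii), outside the null sets above. For $\nu$-a.e.\ $e$, the product $\us_s(q)\cdot\eta$ depends only on the projection of $\us_s(q)$ onto the range of $\int\eta\eta^\T d\nu$. By \eqref{eq:lip} this projection is locally bounded in $q$, so $|\us_s(q)\cdot\eta|\le C|\eta|$ locally. Let $b$ be as in the proof of Lemma \ref{lem_bound}. By \eqref{eq:growth} and \eqref{eq:beta}, the jump integrands for $V$ in \eqref{eq:A} and \eqref{eq:Lambda} are bounded by
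\[
C|\eta|(1+\sqrt b+|\eta|)\le C\big(|\eta|+|\eta|^2+b\,1_{\{b>1\}}\big)\in L^1(\nu),
\]
locally uniformly in $(a,q)$. So the jump terms are locally bounded functions of $q$, and they are continuous in $a$.

By \eqref{eq:Lambda}, $\A^a_sV$ is thus the sum of $\frac12(|\sigma^\T(a-\us_s)|^2V'_s)'$ and a locally integrable function. A nonpositive distribution is a Radon measure. Hence (i) shows that, for $a\in U$, the derivative $(|\sigma^\T(a-\us_s)|^2V'_s)'$ is a Radon measure with nonpositive singular part. Add these measures for two points $a_1,a_2\in U$ with $\sigma^\T a_1\ne\sigma^\T a_2$. The weight
\[
|\sigma^\T(a_1-\us_s)|^2+|\sigma^\T(a_2-\us_s)|^2\ge\tfrac12|\sigma^\T(a_1-a_2)|^2
\]
is locally Lipschitz and bounded away from zero. Dividing by it, we see that $V_s'$ has locally bounded variation and that the singular part of $V''_s$ is nonpositive. By Lemma \ref{lem_id}, $V^W_s$ then has locally bounded variation, and $V^\circ_s$ is a Radon measure.

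All terms in the first two lines of \eqref{eq:hjb} are now measures, and we take their Lebesgue densities. The first line shows that the expression in braces in (iii) is nonpositive for almost every $p$ and all $a$ in a countable dense subset of $U$. By continuity in $a$, this extends to all $a\in U$. The second line shows that the expression vanishes at $a=\us_s(p)$ for almost every $p$.
\end{proof}

\begin{remark}
Lemma \ref{lem_chain} also improves on the regular case when $\us$ is not Lipschitz. Its proof uses only \eqref{eq:gain} and the facts that $V^p$ is c\`adl\`ag, of class (D) and without jumps at predictable times. Suppose that a Borel equilibrium has these properties and that $g^p$ is an It\^o process with square integrable coefficients $(\alpha,\zeta,\beta)$. Put $\Gamma=|\zeta|^2+\int\beta^2d\nu$. The lemma applies with $\rho=T$, $h_0=\varepsilon^2/(1+\varepsilon)$ and $A=\int((1+\varepsilon)\Gamma+\varepsilon\alpha^2)\,ds$. Letting $\varepsilon\downarrow0$ shows that $V^p-\frac\gamma2\int\Gamma\,ds$ is a supermartingale. This is the integrated form of the HJB inequality in \cite{bs}, and it needs no derivatives of $V$.
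\end{remark}

\section{Explicit solution}

In this section $U=\R^n$, and neither $D$ nor $\us$ depends on wealth. Both are merely Borel, subject to the moment conditions of Section 2. Then $g(t,p,z)=p+b(t,z)$ and $V(t,p,z)=p+B(t,z)$. Let $\hat R$ be the martingale part of $R$, and put
\[
\Sigma:=\sigma\sigma^\T+\int_E\eta\eta^\T d\nu,\qquad\pi:=\Sigma^\dagger\mu,\qquad\varrho:=\pi\cdot\mu,\qquad\xi:=\sigma b^W+\int_E\eta\,(b^+-b)\,d\nu .
\]
Here $\Sigma^\dagger$ is the pseudoinverse, $\varrho$ is the squared Sharpe ratio, and $\xi$ is the density of the predictable covariation of $b_s$ and $R$. When $\int_{t_0}^T\varrho\,ds<\infty$, let $\mathcal E$ be the stochastic exponential of $-\int_{t_0}^\cdot\pi\cdot d\hat R$. It may take negative values.

Formulas of the following type are due to \cite{basak} and \cite{czichowsky}, and $\mathcal E$ is the minimal martingale density, see \cite{schweizer}. \citet[Theorem 5.1]{bs} derive the case $D=0$, $\mathcal E>0$ from a smooth ansatz. Theorem \ref{thm_nec} shows that, for wealth-independent strategies, the formula follows from Definition \ref{def_equ} itself.

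\begin{theorem}\label{thm_expl}
In the setting of this section the following holds.
\begin{enumerate}[(i)]
\item If $\us$ is an equilibrium, then for every $(t_0,z_0)$
\begin{equation}\label{eq:foc}
\Sigma\us=\frac\mu\gamma-\xi\quad\text{a.e.}
\end{equation}
If in addition $\int_{t_0}^T\varrho\,ds$ and $\sup_s|\mathcal E_s|$ are square integrable, then
\begin{equation}\label{eq:b}
b(t_0,z_0)=\E\Big[\mathcal E_T\Big(\frac1\gamma\int_{t_0}^T\varrho\,ds-D(Z_T)\Big)\Big].
\end{equation}
\item Let $\varrho$ be bounded. Then $\us$ is an equilibrium if and only if \eqref{eq:foc} holds for every $(t_0,z_0)$. Any two wealth-independent equilibria generate the same wealth processes.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Here $\A^aV=V^\circ+a\cdot\mu$ and $\Gamma^ag=a\cdot\Sigma a+2a\cdot\xi+\Gamma^0g$, and neither depends on $p$. By Theorem \ref{thm_nec}(i), $\us$ maximizes $a\cdot\mu-\frac\gamma2(a\cdot\Sigma a+2a\cdot\xi)$, which gives \eqref{eq:foc}. The vector $\xi$ is orthogonal to the kernel of $\Sigma$. So $\mu$ lies in the range of $\Sigma$, and $\mu=\Sigma\pi$.

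Since $P_s+b_s$ is a martingale, the drift of $b_s$ is $-\us\cdot\mu=-\varrho/\gamma+\pi\cdot\xi$. By the product rule, $\mathcal E_s(b_s+\gamma^{-1}\int_{t_0}^s\varrho\,dr)$ is a local martingale. Both factors have square integrable suprema, so it is a martingale. This proves \eqref{eq:b}.

(ii) Let $\varrho\le c^2$. The moment conditions in (i) then hold for every initial point. Hence \eqref{eq:b} determines $b$, and \eqref{eq:foc} determines $\Sigma\us$ and thereby the wealth.

Conversely, assume \eqref{eq:foc}, so that again $\mu=\Sigma\pi$. Let $M_s=P_s+b_s$, $\theta=\theta(t_0,h)$ and $\delta=a-\us$. The deviation changes the surplus from $M_T$ to $M_T+X+Y$, where $X=\int_{t_0}^\theta\delta\cdot d\hat R$ and $Y=\int_{t_0}^\theta\delta\cdot\mu\,ds$. By \eqref{eq:foc}, $\gamma\E[M_TX]=\E Y$. Therefore
\[
\Delta^a_h(t_0,p,z_0)=-\gamma\E[(M_\theta-M_{t_0})Y]-\tfrac\gamma2\Var(X+Y).
\]
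We have $\|Y\|_{L^2}\le c\sqrt h\,\|X\|_{L^2}$. For $c\sqrt h\le1/2$ this gives $\Var(X+Y)\ge\|X\|_{L^2}^2/4$. Maximizing the resulting upper bound over the value of $\|X\|_{L^2}$, we get
\[
\Delta^a_h(t_0,p,z_0)\le2\gamma c^2h\,\E(M_\theta-M_{t_0})^2=o(h).\qedhere
\]
\end{proof}

\section{Examples}

Two examples show that Theorem \ref{thm_nec} covers equilibria which are not regular, and that its formulation matters. Let $n=d=1$, $R=Z=W$ and $U=\R$. Let $D$ depend on wealth only, write $\Xi(p)=p-D(p)$, and take $\us\equiv0$. Then $g=V=\Xi$ at all times, and \eqref{eq:hjb} reduces to
\begin{equation}\label{eq:ex}
\Xi''\le\gamma(\Xi')^2\quad\text{in the sense of distributions.}
\end{equation}

\begin{example}\label{ex_concave}
Let $D$ be convex and Lipschitz, for instance the profit participation $D(p)=\frac12\max(p-1,0)$. Then $\Xi$ is concave. By Jensen's inequality no deviation raises the mean, and none can lower the variance, which is zero. So $\us$ is an equilibrium, although $V$ is not differentiable at any time for this $D$. Every finite nonpositive measure occurs as $V''$ for a suitable convex $D$, including measures with a dense set of atoms. The regularity of $V''$ in Theorem \ref{thm_nec}(iii) therefore cannot be improved.
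\end{example}

\begin{example}
Let $\Xi(p)=p+\max(p,0)$. At each $p\ne0$ we have $\Delta^a_h/h\to-\frac\gamma2a^2\Xi'(p)^2\le0$, and the classical system holds there. However, $\Xi''$ is the Dirac mass at $0$, so \eqref{eq:ex} fails. Accordingly, $\Delta^a_h$ is positive and of order $\sqrt h$ at $p=0$ for $a\neq0$. Thus the equilibrium condition in Theorem \ref{thm_nec} cannot be weakened from every point to almost every point. The example also shows that the weak system is strictly stronger than the classical system required almost everywhere.
\end{example}

\end{document}
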